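# The VC Dimension of Simple Games with at Most k Minimum Winning Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a simple cooperative game from examples may know that the game has at most $k$ minimum winning coalitions, each with at most $s$ of the $n$ players. Counting such games bounds their Vapnik-Chervonenkis (VC) dimension from above. When $s$ is proportional to $n$, Littlestone's lower bound misses the counting bound by a constant factor.

We close this gap for large $k$. Let $\Lambda=\binom{n}{\min(s,\lfloor n/2\rfloor)}$. We prove that the dimension is $(1+o(1))\,k\log_2(\Lambda/k)$ whenever $k\to\infty$ and $\Lambda/k\to\infty$, uniformly in $n$ and $s$. For fixed $k$ and $s=\lfloor\alpha n\rfloor$ with fixed $0<\alpha<1/2$, we show that this formula is too large by a constant factor. Finally, for fixed $k\ge2$, unrestricted $s$ and large $n$, the dimension is exactly $kn-c(k)$ for a constant $c(k)$. In this range we improve Schmitt's upper bound, and show that $c(2)=4$ and $c(3)=9$.

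## 1 Introduction

Agents that form coalitions often have to discover from experience which coalitions can win. Procaccia and Rosenschein [11] studied this task in the PAC model, where the VC dimension governs the number of examples required [2]. They showed that unconstrained simple games have dimension $\binom{n}{\lfloor n/2\rfloor}$. They also showed that the dimension is linear in $n$ if there is one minimum winning coalition, and logarithmic if that coalition is a single player.

In both constrained cases, their upper bound comes from counting games. For the natural generalization, with at most $k$ minimum winning coalitions of size at most $s$, they quote a lower bound of Littlestone [10] and an upper bound of Schmitt [12]. These bounds do not match. We ask how far each can be improved, and when counting gives the right answer.

Consider an organization in which a proposal passes if it is backed in full by one of $k$ unknown committees, each containing at most a third of the members. For one committee, a theorem of Frein, Lévêque and Sebő [5] gives dimension about $2n/3$, while counting gives $0.918n$. One might expect $k$ committees to have dimension about $2kn/3$. In fact, when $k\to\infty$ and $\log k=o(n)$, the counting bound is attained. Table 1 compares this result with the best earlier constructions known to us.

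| $\alpha=s/n$ | $1/7$ | $1/3$ | $1/2$ |
|---|---|---|---|
| Littlestone [10], optimized over sizes up to $s$ | 0.375 | 0.5 | 0.5 |
| $k$ copies of the construction in [5] | 0.429 | 0.667 | 0.75 |
| Proposition 8 (optimal) | 0.592 | 0.918 | 1 |

Table 1: The coefficient of $kn$ in lower bounds on the VC dimension, for $k\to\infty$ and $\log k=o(n)$.

Our construction covers the winning examples greedily, an idea used by Eisenstat and Angluin [3] for unions in a randomly chosen concept class. Here the class is given, and we cannot afford to lose a constant factor. We therefore add a small proportion of *selector* players, which let each minimum winning coalition act on a fresh random sample of the examples.

The paper proceeds as follows. Section 2 collects definitions and known results. Section 3 treats growing $k$ and then fixed $k$. Section 4 concludes.

## 2 Preliminaries

We write $\log$ for $\log_2$, $[m]$ for $\{1,\dots,m\}$, and $H$ for the binary entropy function in bits.

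### 2.1 Simple Games and VC Dimension

A *simple game* on $N=[n]$ labels each coalition as winning or losing, so that $\emptyset$ loses, $N$ wins, and supersets of winning coalitions win. A class of games *shatters* a family of coalitions if it realizes every labeling of the family. Its *VC dimension* is the largest size of a shattered family.

**Definition 1.** $\mathcal C(n,k,s)$ is the class of simple games on $n$ players with at most $k$ minimum winning coalitions, each of size at most $s$. Its VC dimension is $V(n,k,s)$.

Equivalently, a game in this class is given by a list $T_1,\dots,T_k$ of nonempty *generators* of size at most $s$, with repetitions allowed. A coalition wins if and only if it contains a generator. The function $V$ is nondecreasing in each argument.

**Lemma 2** ([11]). *A finite class $\mathcal C$ has VC dimension at most $\log|\mathcal C|$. Moreover, $V(n,1,1)=\lfloor\log n\rfloor$.*

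### 2.2 Monotone DNF

Generators correspond to the terms of a monotone DNF formula. In our notation, the two bounds quoted in [11] are as follows.

**Lemma 3** (Littlestone [10]). *If $s\le m\le n$ and $\binom ms\ge k$, then $V(n,k,s)\ge ks\lfloor\log(n/m)\rfloor$.*

**Theorem 4** (Schmitt [12]). *For $k\le 2^n$, $V(n,k,n)<kn-k\log(k/e)$.*

We will combine shattered families in two standard ways.

**Lemma 5.**

1. $V(n_1+n_2,k,s_1+s_2)\ge V(n_1,k,s_1)+V(n_2,k,s_2)$.
2. *If $j\le\binom{n'}{s'}$, then $V(n+n',jk,s+s')\ge jV(n,k,s)$.*

*Proof.* For the first part, place two shattered families on disjoint sets of players. Add to each coalition all players of the other set, and take the union of the two $i$th generators for each $i$.

For the second part, choose $j$ distinct $s'$-subsets of $n'$ new players as *addresses*. Make one copy of the family per address, and add the address to the coalitions and generators of that copy. No generator lies in a coalition of another copy. □

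### 2.3 Sunflowers and Correlation

A *sunflower* is a family of sets whose pairwise intersections all equal one set, the *kernel*. Removing the kernel from the members leaves the *petals*. We require all members of a sunflower to have the same size.

**Theorem 6** (Erdős and Rado [4]). *If a family of sets of size at most $r$ contains no sunflower with $m$ members, then its size is bounded in terms of $r$ and $m$.*

By Harris's inequality [7], two decreasing functions of independent bits have nonnegative covariance. If the bits are nonconstant and both functions depend on a common bit, conditioning on that bit shows that the covariance is positive. We also need the following inequality, whose short proof we include.

**Theorem 7** (Gladkov [6]). *Let $\mathcal U_1,\dots,\mathcal U_k\subseteq2^N$ be closed under supersets. For a uniformly random subset of $N$, let $\pi_0$, $\pi_i$ and $\pi_*$ be the probabilities that it lies in none of the families, in $\mathcal U_i$ only, and in at least two, respectively. Then*

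$$\pi_0\pi_*\ge\sum_{1\le i<j\le k}\pi_i\pi_j.$$

*Proof.* Let $f(\pi)$ be the left side minus the right side. We use induction on $n$; for $n=0$ we have $f(\pi)=0$. Let $\pi^-$ and $\pi^+$ be the probability vectors given that player $n$ is absent and present, respectively.

Adding this player moves some mass $x_i$ from "none" to "$i$ only", some mass $y_i$ from "$i$ only" to "at least two", and some mass $z$ from "none" to "at least two". Hence

$$f(\pi^+-\pi^-)=-\Big(z+\sum_i x_i\Big)\Big(z+\sum_i y_i\Big)-\sum_{i<j}(x_i-y_i)(x_j-y_j)\le0.$$

Since $f$ is a quadratic form, $f(\pi)=\frac12f(\pi^-)+\frac12f(\pi^+)-\frac14f(\pi^+-\pi^-)\ge0$. □

## 3 Results

The first subsection shows that the counting bound is asymptotically attained as $k$ grows. The second shows how it fails when $k$ is fixed.

### 3.1 Many Minimum Winning Coalitions

**Proposition 8.** *For every $\epsilon>0$ there is a $K$ with the following property. Let $1\le s\le n$ and $\Lambda=\binom n{\min(s,\lfloor n/2\rfloor)}$. If $K\le k\le\Lambda/K$, then*

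$$(1-\epsilon)\,k\log\frac\Lambda k\;\le\;V(n,k,s)\;\le\;\log|\mathcal C(n,k,s)|\;\le\;(1+\epsilon)\,k\log\frac\Lambda k.$$

**Remark 9.** Taking $s=n$ gives the asymptotic dimension of games with at most $k$ minimum winning coalitions, throughout this range of $k$. Requiring these coalitions to contain at most half of the players does not change the leading term.

The main task is to build one nearly optimal example for each ratio $s/n$. We begin with a single step of the greedy covering.

Fix $\alpha\in(0,1/2]$ and $\epsilon\in(0,1)$, and let $m\to\infty$. Until the end of the proof of Proposition 11, asymptotic estimates depend only on $\alpha$ and $\epsilon$. Put

$$\ell=\lceil\ln^3m\rceil,\qquad\gamma=\frac1{\ln m},\qquad\delta=m^{-2/3},\qquad h=H(\alpha)\ln2,\qquad L=(1-\epsilon)hm.$$

For $W\subseteq[m]$, let $X(W)$ be the family of $\ell$-subsets of $W$. Write $X=X([m])$ and $d=|X|\ge(m/\ell)^\ell$. A *random sample* $R\subseteq X$ contains each member independently with probability

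$$p=\frac{(1-\alpha)^{-\ell}}d\le\frac{2^\ell}d=m^{-\omega(1)}.$$

**Lemma 10.** *Let $A,U\subseteq X$ be disjoint, with $b=|U|\ge\delta d$. Put*

$$a=|A|+\delta d,\qquad\rho=\frac b{a+b},\qquad u=\frac L{\ln(1/\rho)}.$$

*With probability $1-o(1)$ over $R$, there is a set $W\subseteq[m]$ with $|W|\ge(1-\alpha)m-m^{2/3}$ such that $R\cap X(W)$ contains no member of $A$ and at least $(1-o(1))u$ members of $U$. The estimates are uniform in $A$ and $U$.*

*Proof.* Let $\theta=u/(a+b)$. We have $a+b\le2d$, $\rho\ge\delta/2$ and $1-\rho\le\ln(1/\rho)\le\ln m$. Consequently

$$\theta a\le L,\qquad1\le\theta d\le m^2,\qquad L/\ln m\le u\le2m^2.\tag{1}$$

Define $q$ by $pq^\ell=\theta$. Then $q=(1-\alpha)(\theta d)^{1/\ell}$, so $1-\alpha\le q\le1-\alpha+o(1)$.

We first find many well-separated candidates for $W$. Let $W$ contain each element of $[m]$ independently with probability $q$. For $Y\subseteq X$, the variable $|Y\cap X(W)|$ has mean $q^\ell|Y|$. Its variance is

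$$q^{2\ell}\sum_{x,y\in Y}\big(q^{-|x\cap y|}-1\big)\le q^{2\ell}|Y|\,d\,\big((1+\ell/m)^\ell-1\big)\le q^{2\ell}|Y|\,d\,\frac{2\ell^2}m.$$

Here we used $q\ge1/2$, together with the fact that the average of $2^{|x\cap y|}$ over $y\in X$ is at most $\sum_j\binom\ell j(\ell/m)^j$.

Call $W$ *good* if

$$\big||W|-qm\big|\le m^{2/3},\qquad|U\cap X(W)|\ge(1-\gamma)q^\ell b,\qquad|A\cap X(W)|\le(1+\gamma)q^\ell a.$$

Since $\ell^2/(m\gamma^2\delta)=o(1)$, Chebyshev's inequality shows that $W$ is good with probability $1-o(1)$. Each good set has probability $e^{-hm+o(m)}$, so there are $e^{hm-o(m)}$ good sets.

Choose a maximal family $\mathcal W$ of good sets whose pairwise intersections have size at most $(q-\gamma)m$. Every good set is within Hamming distance $3\gamma m$ of a member of $\mathcal W$. A ball of this radius contains $e^{o(m)}$ sets, and so

$$|\mathcal W|\ge e^{hm-o(m)}.\tag{2}$$

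We next estimate the probability that one candidate succeeds. Put $u'=(1-\gamma)u$, $v=\lfloor u'\rfloor$ and $z=\lceil(1-\gamma)q^\ell b\rceil$. Then $\rho u'\le pz\le\rho u'+1$ and $z=m^{\omega(1)}$.

For $W\in\mathcal W$, let $A_W=A\cap X(W)$, and fix $U_W\subseteq U\cap X(W)$ of size $z$. Let $E_W$ be the event that $R\cap A_W=\emptyset$ and $|R\cap U_W|=v$. Thus

$$\Pr[E_W]=\binom zvp^v(1-p)^{|A_W|+z-v}.$$

Using $v!\le ev(v/e)^v$ and (1), we obtain

$$\binom zvp^v\ge(1-o(1))\frac{(\rho v)^v}{v!}\ge e^{u'-L-O(\ln m)}.$$

Also,

$$p(|A_W|+z)\le(1+\gamma)\theta a+(1-\gamma)\theta b+1\le u'+2\gamma L+1.$$

Since $1-p\ge e^{-p-p^2}$ and $p=m^{-\omega(1)}$, it follows that $\Pr[E_W]\ge e^{-L-o(m)}$. By (2), $\sum_W\Pr[E_W]\to\infty$.

Finally, take distinct $W,W'\in\mathcal W$, and let $I=X(W\cap W')$. Then

$$p|I|\le pd(q-\gamma)^\ell\le\theta d\,e^{-\gamma\ell}=m^{-\omega(1)}.$$

Given $J=R\cap I$, the events $E_W$ and $E_{W'}$ are independent. Write $j=|J\cap U_W|$. If $E_W$ is still possible, it requires $v-j$ further members of $U_W$. Hence

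$$\frac{\Pr[E_W\mid J]}{\Pr[E_W]}\le(1-p)^{-|I|}\left(\frac v{p(z-v)}\right)^j\le(1-p)^{-|I|}\,m^{|J|},$$

where we used $v/(p(z-v))\le2/\rho\le m$. The same bound holds for $W'$. Averaging over $J$ gives

$$\frac{\Pr[E_W\cap E_{W'}]}{\Pr[E_W]\Pr[E_{W'}]}\le(1-p)^{-2|I|}(1+pm^2)^{|I|}=1+o(1).$$

By Chebyshev's inequality, some $E_W$ occurs with probability $1-o(1)$. As $v=(1-o(1))u$, the lemma follows. □

Lemma 10 requires a sample drawn after the labels are fixed, whereas a shattered family must be fixed before the labels. The selector players resolve this conflict.

**Proposition 11.** *Let $0<\alpha\le1/2$ and $\eta<H(\alpha)$. There are positive integers $n_0,k_0,s_0$ with $s_0\le\alpha n_0$ and $V(n_0,k_0,s_0)\ge\eta k_0n_0$.*

*Proof.* By continuity of $H$, we may first decrease $\alpha$ slightly. It therefore suffices to achieve $s_0\le(\alpha+o(1))n_0$. Choose $\epsilon$ with $\frac{1-\epsilon}{1+\epsilon}H(\alpha)>\eta$.

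We start with a code of Kautz and Singleton [8]. Take a prime $Q\in[m^{0.45},2m^{0.45}]$. Assign distinct polynomials of degree less than $3\ell$ over $\mathbb F_Q$ to the members of $X$; this is possible because $Q^{3\ell}\ge d$. Let $\Gamma_x\subseteq\mathbb F_Q^2$ be the graph of the polynomial assigned to $x$, and put $r=\lfloor m^{0.4}\rfloor$. Two graphs share fewer than $3\ell$ points, and $3\ell r<Q$. Thus a union of at most $r$ graphs contains no other graph.

A *block* of players is a copy of the disjoint union $[m]\sqcup\mathbb F_Q^2$. For $x\in X$, let $B_x$ be the block with $x$ and $\Gamma_x$ removed. We use two kinds of *pieces* of a block:

1. For $W$ as in Lemma 10, the piece $[m]\setminus W$ lies in $B_x$ if and only if $x\in X(W)$.
2. For $Y\subseteq X$ with $|Y|\le r$, the nonempty piece $\mathbb F_Q^2\setminus\bigcup_{y\in Y}\Gamma_y$ lies in $B_x$ if and only if $x\in Y$. When $Y=\emptyset$, we call it the *idle* piece.

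Every piece has at most $\alpha m+m^{2/3}$ players.

Create one selector $\sigma_R$ for every $R\subseteq X$ with $|R|\le4^\ell$. Let $M\le(d+1)^{4^\ell}$ be the number of selectors, and create $M$ disjoint blocks. The total number of players is

$$n_0=M(m+Q^2+1)=(1+o(1))Mm.$$

For each block $\beta$ and each $x\in X$, the coalition $C(\beta,x)$ consists of $B_x$ in block $\beta$, all players of the other blocks, and all selectors $\sigma_R$ with $x\in R$. We claim that these $Md$ coalitions are shattered.

Each generator will consist of one piece from every block and at most one selector, so its size is at most $(\alpha+o(1))n_0$. It lies in $C(\beta,x)$ exactly when its piece in $\beta$ lies in $B_x$ and its selector $\sigma_R$, if present, satisfies $x\in R$.

Fix a labeling. For each block $\beta$, let $A_\beta$ index its losing coalitions. Let $U_\beta$ index its winning coalitions that do not yet contain a generator. Call the block *active* while $|U_\beta|\ge\delta d$.

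We run $k_1=\lceil(1+\epsilon)d\ln2/L\rceil$ rounds. Each round draws one fresh sample $R$, shared by all blocks, and produces one generator. If $|R|>4^\ell$, the generator consists of idle pieces. Otherwise it contains $\sigma_R$. In each active block where the conclusion of Lemma 10 holds for $(A_\beta,U_\beta)$, it takes the piece $[m]\setminus W$, and we say that the block *succeeds*. In all other blocks it takes the idle piece. No losing coalition contains this generator.

By Lemma 10 and Markov's inequality for $|R|$, an active block succeeds with probability $1-o(1)$, whatever happened in earlier rounds. To count its successes, put $a=|A_\beta|+\delta d$ and $b=|U_\beta|$, and consider

$$\Phi(b)=\int_0^b\ln\frac{a+y}y\,dy=(a+b)\,H\!\left(\frac b{a+b}\right)\ln2.$$

We have $0\le\Phi\le(1+\delta)d\ln2$. Since the integrand is decreasing, each success lowers $\Phi$ by at least $(1-o(1))u\ln(1/\rho)=(1-o(1))L$. A block therefore succeeds at most $(1+o(1))d\ln2/L$ times.

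A block that is still active after the last round has thus failed at least $\epsilon k_1/4$ times. The probability of this is at most $2^{k_1}(o(1))^{\epsilon k_1/4}\le2^{-k_1}$. Moreover,

$$\log M=O(4^\ell\ell\log m),\qquad k_1\ge d/m\ge(m/\ell)^\ell/m,$$

so $M2^{-k_1}<1$. Hence some sequence of samples leaves no block active.

The remaining winning coalitions are covered by $\lceil\delta d/r\rceil=o(d/m)$ further generators. These have no selector and use pieces of the second kind. Altogether we use

$$k_0=\frac{(1+\epsilon+o(1))\,d}{(1-\epsilon)H(\alpha)\,m}$$

generators, a number that does not depend on the labeling. For large $m$ we have $Md\ge\eta k_0n_0$. □

*Proof of Proposition 8.* We may assume $\epsilon<1$. Write $\lambda=\log(\Lambda/k)\ge\log K$. The middle inequality is Lemma 2. For the lower bound we may assume $s\le n/2$. Put $\alpha=s/n$, and let $\alpha_0>0$ be sufficiently small in terms of $\epsilon$.

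**The lower bound for $\alpha\ge\alpha_0$.** Apply Proposition 11 at the points of a fine finite grid in $[\alpha_0,1/2]$. We obtain finitely many triples $(n_0,k_0,s_0)$ such that, for every $\alpha$ in this interval, one of them satisfies

$$s_0\le\alpha n_0,\qquad V(n_0,k_0,s_0)\ge(1-\epsilon/2)H(\alpha)k_0n_0.$$

By Stirling's formula, $\binom{n'}{\lceil\alpha n'\rceil}$ is within a constant factor of $2^{H(\alpha)n'}/\sqrt{n'}$ for all $n'\ge1$, where the constant depends only on $\alpha_0$. Thus there is a $c_0=c_0(\alpha_0)>0$ such that

$$\binom{n-r}{\lceil\alpha(n-r)\rceil}\ge\Lambda\,2^{-H(\alpha)r-c_0}\qquad(0\le r<n).$$

Let $t=\lfloor(\lambda-c_0)/(H(\alpha)n_0)\rfloor$ and $r=tn_0$. Then $r<n$, because $\lambda\le H(\alpha)n$, and the binomial coefficient above is at least $k$.

Combine $t$ copies of the example by Lemma 5(1). Then apply Lemma 5(2) with $\lfloor k/k_0\rfloor$ addresses on the other $n-r$ players. Generators have size at most $\lfloor\alpha r\rfloor+\lceil\alpha(n-r)\rceil=s$. For large $K$,

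$$V(n,k,s)\ge(1-\epsilon/2)(k-k_0)(\lambda-c_0-n_0)\ge(1-\epsilon)k\lambda.$$

**The lower bound for $\alpha<\alpha_0$.** Here a refinement of Littlestone's product of dictator games suffices. Let $g=\lfloor n/s\rfloor$, $n_j=\lfloor jn/s\rfloor$ and $\Lambda_j=\binom{n_j}j$, so that $\Lambda_0=1$ and $\Lambda_s=\Lambda$. Since $n_j-1\le n_{j-1}+g$ and $n_{j-1}\ge g(j-1)$,

$$\Lambda_j=\frac{n_j}j\binom{n_j-1}{j-1}\le(g+1)e^{g/(g-1)}\Lambda_{j-1}\le12g\Lambda_{j-1}.\tag{3}$$

Let $j\in[s]$ be minimal with $g\Lambda_{j-1}\ge k$. It exists by (3) when $K\ge12$. Minimality and (3) give $\Lambda_{j-1}\le12k$. Put $t=s-j$ and $c=\lceil k/\Lambda_{j-1}\rceil$. Then $c\le g$ and $c\Lambda_{j-1}\le13k$.

Use $n_{j-1}$ players for addresses of size $j-1$. From the others, form $t$ blocks of size $g$ and $c$ groups of size $\lfloor g/c\rfloor$, all disjoint. Choose $k$ distinct pairs consisting of an address and a group. Each pair receives one generator, made of its address, one player of its group, and one player of each block.

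The coalitions of a pair are formed as follows. Take the union of its address, its group and all the blocks. Then replace the group, or one block, by a member of a family on it that is shattered by dictators. By Lemma 2, the generator of the pair can label

$$y=t\lfloor\log g\rfloor+\lfloor\log(g/c)\rfloor$$

such coalitions arbitrarily. None of them contains the generator of another pair. Hence $V(n,k,s)\ge ky$. By (3),

$$\lambda\le t\log(12g)+\log(156g/c)\le y+5t+9\le\left(1+\frac5{\lfloor\log g\rfloor}\right)y+9.$$

Thus $y\ge(1-\epsilon)\lambda$ when $\alpha_0$ is small and $K$ is large.

**The upper bound.** Let $P$ be the family of nonempty coalitions of size at most $s$, so $|P|\le n\Lambda$. We must count the antichains in $P$ with at most $k$ members. There are at most $(en\Lambda/k)^k$ of them, which suffices if $\log(en)\le\epsilon\lambda$.

Otherwise $\Lambda/k<(en)^{1/\epsilon}$. We then use the method of Kleitman and Winston [9], which has been applied to antichains in, for example, [1]. Put $t=\lceil1/\epsilon\rceil+3$ and $\Delta=\frac12\binom{\lceil n/2\rceil}t$. Since $n\ge\log K$ is large, $\Delta\ge n^2\Lambda/k$.

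Suppose that every member of $\mathcal G\subseteq P$ is comparable with at most $\Delta$ others. We claim that $|\mathcal G|\le4t\Lambda$. Let $\mathcal G'$ consist of its members of size at most $n/2$, and let $Y$ count those on a uniformly random maximal chain.

At least $Y-t$ of the counted members have another one at least $t$ levels above them. Given that the chain passes through a member of $\mathcal G'$, it passes through any specified such superset with probability at most $1/(2\Delta)$. Hence $\mathbb EY-t\le\mathbb EY/2$, and $|\mathcal G'|\le\Lambda\,\mathbb EY\le2t\Lambda$. Members larger than $n/2$ exist only if $\Lambda=\binom n{\lfloor n/2\rfloor}$, and complementation gives the same bound for them. This proves the claim.

Given an antichain, start from $P$ and repeat the following step while more than $4t\Lambda$ sets remain. Take the first remaining set, in a fixed order, that is comparable with more than $\Delta$ other remaining sets, and delete it. If it belongs to the antichain, record it and also delete all sets comparable with it.

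At most $|P|/\Delta\le k/n$ sets are recorded, so there are at most $2^k$ possible records. The record determines the family that remains, and that family contains the rest of the antichain. Therefore $|\mathcal C(n,k,s)|\le2^k(4et\Lambda/k)^k$, which suffices for large $K$. □

### 3.2 A Fixed Number of Minimum Winning Coalitions

In this subsection we represent a shattered family by the family $F$ of its complements. Say that a generator *misses* a set if it is disjoint from it. The label of $D\in F$ is then winning exactly when some generator misses $D$.

For each labeling of $F$, fix one list $(T_1,\dots,T_k)$ that realizes it. Let $\nu$ be the uniform distribution on these $2^{|F|}$ lists. Under $\nu$, the labels are independent fair bits. Both proofs below compare $\nu$ with a product distribution.

We first show that Proposition 8 needs $k$ to grow.

**Proposition 12.** *For fixed $k\ge1$ and $0<\alpha<1/2$,*

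$$\limsup_{n\to\infty}\frac{V(n,k,\lfloor\alpha n\rfloor)}{kn}<H(\alpha).$$

*Proof.* By counting, the ratio is at most $H(\alpha)$. Suppose that $|F|=(H(\alpha)-o(1))kn$ along a subsequence. We pass to further subsequences freely.

Let $\mu$ put each player in each generator independently with probability $\alpha$. Every list in the support of $\nu$ has $\mu$-probability at least $2^{-H(\alpha)kn}$. Hence $\nu\le2^{o(n)}\mu$ pointwise.

Choose an integer $C$ with $k(1-\alpha)^C\le1/4$. Take a maximal collection of disjoint $C$-sets, each contained in a member of $F$. Each of them is missed by some generator with $\nu$-probability at least $1/2$. Under $\mu$, these events are independent and have probability at most $1/4$.

If there were $\Omega(n)$ such sets, the event that at least a third of them are missed would have $\nu$-probability at least $1/4$ and $\mu$-probability $e^{-\Omega(n)}$. This is impossible. So their union $N_0$ has size $o(n)$, and by maximality $|D\setminus N_0|<C$ for all $D\in F$.

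The *degree* of a player is the number of members of $F$ that contain it. Let $\phi_n(\Delta)$ be the sum of the degrees exceeding $\Delta$ outside $N_0$, divided by $n$. This is at most $Ck$. By a diagonal argument, we may assume that $\phi_n(\Delta)\to\phi(\Delta)$ for every integer $\Delta$. Choose $\Delta_n\to\infty$ so slowly that $\phi_n(\Delta_n)\to\inf_\Delta\phi(\Delta)$.

Let $N_1$ consist of $N_0$ and the players of degree above $\Delta_n$. Then $|N_1|=o(n)$. Moreover, for every $\eta>0$ there is a constant $\Delta$ such that, for large $n$, at most $\eta n$ members contain a player outside $N_1$ of degree above $\Delta$. Fix a small $\eta$, and ignore these members from now on.

Let $z$ be a most likely value of $(T_i\cap N_1)_{i\le k}$ under $\nu$. Its probability is at least $2^{-k|N_1|}=2^{-o(n)}$. The conditional distributions given $z$ therefore satisfy $\nu_z\le2^{o(n)}\nu$ and $\nu_z\le2^{o(n)}\mu_z$. It follows that

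$$\text{no event has probability }e^{-\Omega(n)}\text{ under }\mu_z\text{ and }1-e^{-\Omega(n)}\text{ under }\nu.\tag{4}$$

Given $z$, the label of $D$ is a decreasing function of the bits $[y\in T_i]$ indexed by

$$S_D=\{i:T_i\cap N_1\cap D=\emptyset\}\times(D\setminus N_1),$$

and it depends on all of them. Up to renaming bits, only finitely many functions arise. Each $S_D$ meets $O(1)$ others.

Only $o(n)$ of these labels can have a $\mu_z$-mean different from $1/2$. Otherwise $\Omega(n)$ of them would have the same such mean and disjoint sets $S_D$. Hoeffding's inequality applied to their average would then contradict (4).

A label with mean $1/2$ has entropy $1$, so $|S_D|H(\alpha)\ge1$. Equality would mean that the label determines all its bits, which forces $|S_D|=1$ and $\alpha=1/2$. Thus $|S_D|\ge\lfloor1/H(\alpha)\rfloor+1$. If $\eta$ is small enough, the sets $S_D$ of the labels with mean $1/2$ have total size at least $kn+\Omega(n)$.

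There are only $kn$ bits, each in at most $\Delta$ of these sets. We can therefore choose $\Omega(n)$ pairs of such labels so that the two labels in a pair share a bit, while different pairs use disjoint bits. We may assume that all pairs have the same joint distribution.

Under $\mu_z$, the labels in a pair have positive covariance, so they agree with a fixed probability greater than $1/2$. Under $\nu$ they agree with probability $1/2$. The pairs are independent under both distributions, and Hoeffding's inequality again contradicts (4). □

Without a restriction on the sizes of the generators, counting is off by only an additive constant. Let $r(k)$ be the least $r$ with $\binom r{\lfloor r/2\rfloor}\ge k$.

**Proposition 13.** *For every $k\ge2$ there is an integer $c(k)$ such that $V(n,k,n)=kn-c(k)$ for all sufficiently large $n$. It satisfies*

$$k\log\left(k+\sqrt{2k(k-1)}\right)\le c(k)\le k\,r(k).$$

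*In particular, $V(n,2,n)=2n-4$ and $V(n,3,n)=3n-9$ for all sufficiently large $n$.*

**Remark 14.** For large $k$, this lower bound on $c(k)$ is about $k\log k+1.27k$. Theorem 4 gives about $k\log k-1.44k$.

*Proof of Proposition 13.* Take $k$ distinct addresses $A_1,\dots,A_k$ of size $\lfloor r(k)/2\rfloor$ on $r(k)$ players, and let $P$ be the set of the other players. The coalitions $A_i\cup(P\setminus\{y\})$, for $y\in P$, are shattered. Indeed, let $T_i$ consist of $A_i$ and those $y$ for which this coalition should lose. Hence $V(n,k,n)\ge kn-C$, where $C=k\,r(k)$.

Now let $F$ represent a largest shattered family. All constants below depend only on $k$. Let $\mu$ be uniform on all $2^{kn}$ lists of subsets of $N$. Then

$$\nu\le2^C\mu.\tag{5}$$

For $D\in F$ this gives $1/2\le2^Ck2^{-|D|}$. So the members of $F$ have bounded size.

Consider a sunflower in $F$ with kernel $K$ and $m$ petals of size $p$. Let $j$ be the number of generators that miss $K$. Under $\mu$, given the sets $T_i\cap K$, the labels of the sunflower are independent with mean $1-(1-2^{-p})^j$. This mean takes finitely many values, and it equals $1/2$ only when $p=j=1$.

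Under $\nu$, the average label concentrates at $1/2$. By Hoeffding's inequality and (5), it follows that

$$\nu[p=j=1]\to1\quad\text{as }m\to\infty,\text{ uniformly in }n.\tag{6}$$

Fix $m_0$ so that this probability is at least $1-2^{-k-2}$ for all $m\ge m_0$. Call a set $K$ *heavy* if $K\cup\{y\}\in F$ for at least $m_0$ players $y\notin K$. Call a member of $F$ *exceptional* if it is not obtained by adding one player to a heavy set. Every sunflower in $F$ with $m_0$ members has singleton petals, and hence a heavy kernel. By Theorem 6, there are $O(1)$ exceptional members.

There are also only $O(1)$ heavy sets. To see this, take a sunflower of $m$ heavy sets, and consider the fraction of them that no generator misses. Under $\nu$, this fraction is at most $2^{-k-1}$ with probability at least $1/2$, by Markov's inequality.

Under $\mu$, condition on the intersections of the generators with the kernel. Each of the $m$ sets is then missed by no generator with probability at least $2^{-k}$, independently of the others. So the same event has $\mu$-probability $e^{-\Omega(m)}$. By (5), $m$ is bounded, and Theorem 6 applies.

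Call a player *ordinary* if it lies in no heavy set and no exceptional member. All but $O(1)$ players are ordinary. Every member of $F$ contains at most one ordinary player, and all but $O(1)$ members have the form $K\cup\{y\}$ with $K$ heavy and $y$ ordinary.

Since $|F|\ge kn-C$ and ordinary players have bounded degree, $\Omega(n)$ of them have degree at least $k$. By the pigeonhole principle, there are distinct heavy sets $K_1,\dots,K_k$ and a set $Y$ of $\Omega(n)$ ordinary players such that $K_i\cup\{y\}\in F$ for all $i$ and all $y\in Y$.

By (6), with $\nu$-probability $1-o(1)$, each $K_i$ is missed by exactly one generator. If this generator is the same for $K_i$ and $K_j$ with $i\ne j$, then $K_i\cup\{y\}$ and $K_j\cup\{y\}$ have equal labels for all $y\in Y$. Such agreement has probability $2^{-|Y|}$.

Thus, for a $1-o(1)$ fraction of the labelings, the chosen list can be reordered so that each $T_i$ misses $K_i$ and no other $K_j$. Different labelings give different reordered lists. Apply Theorem 7 to the families $\mathcal U_i=\{W:K_i\subseteq W\}$, viewing $W$ as the complement of a generator. In the notation of that theorem,

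$$(1-o(1))\,2^{|F|}\le2^{kn}\pi_1\cdots\pi_k.$$

Let $g=(\pi_1\cdots\pi_k)^{1/k}$. Theorem 7 and the inequality of arithmetic and geometric means give

$$1=\pi_0+\pi_*+\sum_{i=1}^k\pi_i\ge2\sqrt{\pi_0\pi_*}+kg\ge\left(\sqrt{2k(k-1)}+k\right)g.$$

Therefore

$$kn-V(n,k,n)\ge k\log\left(k+\sqrt{2k(k-1)}\right)-o(1).\tag{7}$$

It remains to show that the left side of (7) is eventually constant. Since $|F|\le kn$, for large $n$ some ordinary player $y$ has degree at most $k$. Delete $y$ and the members of $F$ that contain it.

Removing $y$ from all generators preserves the labels of the remaining members. If a generator becomes empty, then all these labels are winning. That labeling is also realized by two singleton generators on other ordinary players, since no member contains both. Hence $V(n-1,k,n-1)\ge V(n,k,n)-k$.

The integer $kn-V(n,k,n)$ is thus eventually nondecreasing. As it is at most $C$, it is eventually equal to a constant $c(k)$, and (7) gives the stated lower bound. For $k=2$, both bounds equal $4$. For $k=3$, the lower bound exceeds $8$ and the upper bound is $9$. □

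## 4 Conclusions

We have determined the VC dimension of simple games with at most $k$ minimum winning coalitions of size at most $s$, up to a factor $1+o(1)$, whenever both $k$ and $\Lambda/k$ tend to infinity. In this range Littlestone's lower bound can be raised all the way to the counting bound. For fixed $k$ and $s=\lfloor\alpha n\rfloor$ with fixed $0<\alpha<1/2$, it cannot. For unrestricted sizes, fixed $k\ge2$ and large $n$, we have lowered Schmitt's upper bound, and the new bound is exact for $k=2$ and $k=3$.

Two questions remain open. Our threshold $K$ in Proposition 8 is very large, and we do not know the true rate of convergence. We have also not determined $c(k)$ for $k\ge4$; our bounds on it differ by $\frac12k\log\log k+O(k)$.
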